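# Coordinated path following by steering alone: global convergence and a one-third rule for narrow corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aircraft that cannot change speed must synchronize by steering. We consider planar aircraft with constant airspeeds and bounded turn rates, in a known constant wind slower than every aircraft. Their paths are smooth, have bounded curvature derivative, and can be flown with a turn-rate margin. We design a smooth law in which neighbors on a connected undirected graph exchange one scalar. With headings treated as real variables, it achieves exact path following and coordination in flight time from every initial state, on closed, self-intersecting or unbounded paths. On closed paths with different lap times, the aircraft must leave their paths to stay in step. In sufficiently narrow corridors, the law can be designed to succeed whenever any steering strategy can, except in a borderline case. For small mismatch, we determine the narrowest possible corridor to first order and show that a distributed law approaches it. To lose time optimally, an aircraft should take the outside lane where its path demands more than one third of the maximal turn rate, and weave elsewhere. Collision avoidance is not addressed.

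## I. Introduction

Teams of fixed-wing aircraft often have to fly prescribed paths while keeping a prescribed spacing along them. The usual remedy for a spacing error is a change of speed, but these aircraft are built to cruise at one airspeed. An aircraft that is ahead can then wait only by flying a longer route.

Yao, Garcia de Marina, Sun and Cao [1] observed this behavior in flight tests of their coordinating vector field. Their convergence theorem concerns robots with freely assignable velocities. For aircraft, they prove that the heading aligns with the field under a condition on the saturation periods, and defer the convergence of the positions. That convergence can fail. On parallel straight lines, an aircraft that is on its line and aligned with it receives no turn command, so an along-track gap is never closed. In this paper we show that steering alone nevertheless suffices, and determine how far the aircraft must stray from their paths.

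**Related work:** Coordination on general paths is well developed when speed is an input [1], [2], [3]. At constant speed, the results we know of depend on special geometry. They cover circles [4], [5], including unequal speeds [6], convex loops [7], and, locally, simple closed curves [8]. Oscillation was proposed as a substitute for slowing down in [9], and was combined with consensus on parallel straight lines in [10]. Weaving behind a slower convoy is studied in [11], and simultaneous arrival in [12]. The closest work is [13], which coordinates aircraft with different speeds on ellipses by dilating the path. It notes that dilation also applies to star-shaped paths, and leaves generic paths open.

Several of our ingredients are known. The coordination term is that of [1]. The heading loop is a saturated tracking law of the kind in [14], with the speed input removed. Using the turning of the reference as excitation goes back at least to [15], and integral action in consensus is standard [16]. The zero-curvature case of Lemma 5 belongs to the extremal theory of parabolic splines [17].

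**Contributions:**

1. We solve the problem of [1], in the flight-time parameter, for aircraft with constant speed and saturated turn rate. Convergence is global on all paths satisfying Assumption 2 (Theorem 1).
2. For closed paths and narrow corridors, staying in step requires certain intervals of lap times to intersect. If their interiors intersect, a distributed law succeeds, with gains independent of the team size and the graph (Theorem 2).
3. We compute these intervals to first order in the corridor width (Theorem 3).
4. For small mismatch, this gives a formula for the narrowest corridor. A distributed law attains it up to a factor $1+\eta$ and an arbitrarily small additive term, without being told its value (Theorem 4).

**Notations:** We write $h(\theta)=(\cos\theta,\sin\theta)$, $\langle x\rangle=\sqrt{1+|x|^2}$ and $\bar x=x/\langle x\rangle$. The matrix $E$ is the rotation by $\pi/2$. The *oscillation* of a function is its supremum minus its infimum. The letter $C$ denotes positive constants that may change from line to line. We drop the index $i$ when discussing one aircraft. **Graphs:** The communication graph on $\{1,\dots,N\}$, $N\ge2$, is undirected, with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$.

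## II. Preliminaries

Aircraft $i$ obeys
$$\dot p_i=v_i h(\theta_i)+W,\qquad \dot\theta_i=u_i,\qquad |u_i|\le U_i. \tag{1}$$
The airspeed $v_i$ and the known wind $W\in\mathbb R^2$ are constant, with $|W|<v_i$. The heading $\theta_i$ is a real variable, obtained by unwrapping the measured angle from any initial lift. For $W=0$, this is the horizontal part of the aircraft model of [1]. There the climb rate is a separate free input, so altitude poses no difficulty.

Let $\chi$ be the direction of the ground velocity, called the *course*. The crab angle $\beta=\theta-\chi\in(-\pi/2,\pi/2)$ and the ground speed $g$ are smooth functions of $\chi$:
$$v\sin\beta=-W\cdot Eh(\chi),\qquad g=v\cos\beta+W\cdot h(\chi).$$
Heading and course determine each other by a diffeomorphism. Differentiating $gh(\chi)=vh(\theta)+W$ shows that a ground track of curvature $\kappa$ requires $u=\kappa g^2/(v\cos\beta)$. The turn-rate bound therefore reads $|\kappa|\le K(\chi)$, where
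$$K=\frac{Uv\cos\beta}{g^2}.\qquad\text{We also set}\qquad \rho=\frac1{v\cos^3\beta}. \tag{2}$$
In still air, $\rho=1/v$ and $K=1/R$, with $R=v/U$ the turning radius.

Put $\sigma=1/g=(v\cos\beta-W\cdot h(\chi))/(v^2-|W|^2)$. Direct differentiation gives $\sigma+\sigma''=\rho$. The time needed to fly a curve $Z$ is $\int F(Z')$, where $F(rh(\chi))=r\sigma(\chi)$ is the Zermelo metric [18]. Its Hessian at $h(\chi)$ is $\rho\,(Eh)(Eh)^\top$, so $F$ is convex.

A *path* is a smooth curve $\gamma:\mathbb R\to\mathbb R^2$ with arc length $s$, course $\chi(s)$, curvature $\kappa=\chi'$ and normal $\nu=Eh(\chi)$. Suppose $\kappa$ and $\kappa'$ are bounded. The offset curve $\gamma+y\nu$ has tangent $(1-\kappa y)h(\chi)+y'\nu$. For small $y$ and $y'$, its curvature is affine in $y''$ with a positive coefficient. Hence it can be flown if and only if
$$-M_-(s,y,y')\le y''\le M_+(s,y,y'),\qquad\text{where } M_\pm(s,0,0)=K\mp\kappa. \tag{3}$$
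The functions $M_\pm$ are smooth, and Lipschitz in $(y,y')$ uniformly in $s$.

If $|y|\le\delta$ and $|y'|\le C\sqrt\delta$, the time integrand of the offset curve is
$$\sigma-\sigma\kappa y+\sigma'y'+\tfrac12\rho y'^2+O(\delta^{3/2}).$$
Since $\sigma'(\chi)y'=(\sigma'(\chi)y)'-\sigma''(\chi)\kappa y$, the extra time spent between $s_1$ and $s_2$ is
$$\int_{s_1}^{s_2}\rho\left(\tfrac12y'^2-\kappa y\right)ds+\big[\sigma'(\chi)y\big]_{s_1}^{s_2}+O\big(\delta^{3/2}(s_2-s_1)\big). \tag{4}$$
Time can thus be traded in two ways: by weaving, through $y'^2$, and by changing lanes in a bend, through $\kappa y$.

**Question:** Can a distributed feedback use these two effects to coordinate a team from every initial state? If the lap times differ, how small can the deviation from the paths be?

## III. Design of the steering law

### A. Mathematical problem formulation

Let $f_i(w)$ be the path $\gamma_i$ parameterized by flight time, with $f_i(0)=\gamma_i(0)$. In this parameter, aircraft that fly exactly on their paths keep constant differences. As in [1], the desired differences are $\Delta_{ij}=w_i^*-w_j^*$ for given numbers $w_i^*$.

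**Problem 1.** Design smooth feedback laws with $|u_i|\le U_i$, in which aircraft $i$ transmits one scalar to its neighbors and maintains a path parameter $\hat w_i\to\infty$, such that:

1. (**Path following**) $p_i-f_i(\hat w_i)\to0$ for all $i$.
2. (**Motion coordination**) $\hat w_i-\hat w_j\to\Delta_{ij}$ for all $i,j$.

The following assumptions hold throughout.

**Assumption 1.** The communication graph is connected.

**Assumption 2.** For each path, $\kappa_i'$ is bounded and $\sup_s\big(|\kappa_i|-K_i(\chi_i)\big)<0$.

### B. Design of the control law

Each aircraft carries a virtual coordinate $w$, which it transmits, and a private variable $z$, which selects the curve to be flown. A *reference family* consists of smooth maps $\Gamma(w,z)\in\mathbb R^2$, $\Theta(w,z)\in\mathbb R$ and $\Omega(z)$. We require that their first derivatives are bounded, that $\Omega$ lies between two positive constants, and that
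$$\Omega\,\partial_w\Gamma=vh(\Theta)+W,\qquad \sup|\Omega\,\partial_w\Theta|<U.$$
Thus $t\mapsto\Gamma(\Omega t,z)$ is a flight of (1) for each fixed $z$. A family with $\Omega=1$ and no dependence on $z$ is a *reference flight*. In that case we omit $z$ and set $\dot z=0$.

Define the errors and their energy by
$$\Phi=p-\Gamma(w,z),\qquad e=\theta-\Theta(w,z),\qquad V=\varepsilon(\langle\Phi\rangle-1)+\langle e\rangle-1.$$
We regard $V$ as a function of $(p,\theta,w,z)$. The vector $q=(h(\theta)-h(\Theta))/\bar e$ extends smoothly across $e=0$. It satisfies $|q|\le\sqrt5$ and $q=Eh(\Theta)+O(|\bar e|)$.

With $c_i=-\sum_{j\in\mathcal N_i}(w_i-w_j-\Delta_{ij})$, the control law is
$$\begin{aligned}
u_i&=\Omega_i\,\partial_w\Theta_i-\varepsilon_i\bar e_i-\varepsilon_i v_i\,\bar\Phi_i\cdot q_i,\\
\dot w_i&=\Omega_i(z_i)+\mu_i,\qquad \mu_i:=c_i-\partial_wV_i,\\
\dot z_i&=k_ic_i.
\end{aligned}\tag{5}$$
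We choose $\varepsilon>0$ with $\sup|\Omega\,\partial_w\Theta|+\varepsilon(1+\sqrt5\,v)\le U$. Then the turn-rate bound holds at every state. The closed loop is smooth and has linear growth, so its solutions exist for all time.

### C. Convergence analysis

The errors satisfy
$$\begin{aligned}
\dot\Phi&=v\bar e\,q-\mu\,\partial_w\Gamma-\dot z\,\partial_z\Gamma,\\
\dot e&=-\varepsilon\bar e-\varepsilon v\,\bar\Phi\cdot q-\mu\,\partial_w\Theta-\dot z\,\partial_z\Theta.
\end{aligned}\tag{6}$$
In $\dot V=\varepsilon\bar\Phi\cdot\dot\Phi+\bar e\dot e$ the terms containing $q$ cancel, which leaves
$$\dot V=-\varepsilon\bar e^2+\mu\,\partial_wV+\dot z\,\partial_zV.$$
Define
$$\mathcal V=\sum_iV_i+\tfrac12\sum_{\{i,j\}\in\mathcal E}(w_i-w_j-\Delta_{ij})^2.$$
The second sum has derivative $-\sum_ic_i\dot w_i$, and $\sum_ic_i=0$. Therefore, for any constant $\Omega^*$,
$$\dot{\mathcal V}=-\sum_i\Big[\varepsilon_i\bar e_i^2+\mu_i^2-\dot z_i\,\partial_zV_i+c_i(\Omega_i-\Omega^*)\Big]. \tag{7}$$
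With $m^2=|\bar\Phi|^2+\bar e^2\le2$, we also have
$$|\partial_wV|+|\partial_zV|\le Cm,\qquad |c|\le|\mu|+Cm. \tag{8}$$

Equation (7) contains no dissipation in the position error. The next lemma recovers it when the reference turns.

**Lemma 1.** *Fix $H>0$ and consider a solution on $[t_0,t_0+H]$. Suppose that*
$$\Theta_0(t)=\Theta\big(w(t_0)+\Omega(z(t_0))(t-t_0),\,z(t_0)\big)$$
*has oscillation at least $\alpha\in(0,1]$ on this interval. Then*
$$\alpha^5\int_{t_0}^{t_0+H}m^2\,dt\le CD,\qquad D:=\int_{t_0}^{t_0+H}(\bar e^2+\mu^2+\dot z^2)\,dt.$$
*The constant depends only on $H$, $\varepsilon$, the aircraft and its reference family.*

*Proof.* Put $n_0=\bar\Phi(t_0)$. By (5), (6) and the Cauchy–Schwarz inequality, throughout the interval
$$|\bar\Phi-n_0|+|\Theta(w,z)-\Theta_0|\le C\sqrt D.$$
Since $\frac{d}{dt}\bar e=\langle e\rangle^{-3}\dot e$ and $\langle e\rangle^{-3}=1+O(\bar e^2)$, equation (6) gives
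$$\tfrac{d}{dt}\bar e=-\varepsilon v\,n_0\cdot Eh(\Theta_0)+O\big(|\bar e|+|\mu|+|\dot z|+\sqrt D\big). \tag{9}$$
At some time, $|n_0\cdot Eh(\Theta_0)|\ge|n_0|\sin(\alpha/2)$. As $\Theta_0$ is $U$-Lipschitz, this scalar product has one sign and modulus at least $\alpha|n_0|/C$ on a subinterval of length $\alpha/C$.

Multiply (9) by the tent function of height one on that subinterval and integrate by parts. The derivative of the tent has $L^2$ norm at most $C\alpha^{-1/2}$, so $\alpha^2|n_0|\le C\alpha^{-1/2}\sqrt D$. Together with $|\bar\Phi-n_0|\le C\sqrt D$, this proves the claim. ∎

On a bounded reference family, the hypothesis holds at all times with fixed $H$ and $\alpha$. Indeed, a nearly constant heading over a long time would produce a large displacement, because $|W|<v$.

An unbounded path need not turn at all. We therefore add a fading weave, arranged so that it delays all aircraft equally.

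**Lemma 2.** *For $n\in\mathbb Z$, let $d_n=d(1+|n|)^{-2/5}$, and define $t_n$ by $t_0=0$ and $t_{n+1}-t_n=1+d_n$. For every sufficiently small $d>0$ there is a reference flight such that:*

1. *$\Theta$ has oscillation at least $\sqrt{d_n}/C$ on $[t_n,t_{n+1}]$;*
2. *$\Gamma(w)-f(n+w-t_n)\to0$ as $n\to\infty$, uniformly for $w\in[t_n,t_{n+1}]$.*

*Proof.* Fix a nonzero smooth bump supported in $(0,1)$, and let $\varphi$ be its translate to the arc $f([n,n+1])$. Let $S(\lambda)$ be the time needed to fly this arc with the offset $y=\lambda\varphi$. Then
$$S''(0)=\int\rho\,(d\varphi/ds)^2\,ds\ge1/C,$$
and $S'''$ is bounded near zero, uniformly in $n$. After changing the sign of $\varphi$ if necessary, $S'(0)\ge0$. Hence $S(\lambda)=1+d_n$ for some $0<\lambda\le C\sqrt{d_n}$.

Make this modification on every arc, and parameterize the result by flight time, with $\Gamma(0)=f(0)$. For small $d$, (3) and Assumption 2 give a uniform turn-rate margin. We have $\Gamma(t_n)=f(n)$, and the amplitudes tend to zero. This proves item 2.

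For item 1, suppose the course of the modified arc $Z$ stays within $\alpha$ of $\chi_0$. Then $F(Z')\le\nabla F(h(\chi_0))\cdot Z'+C\alpha^2|Z'|$. Integrating and using convexity twice,
$$1+d_n\le F\big(f(n+1)-f(n)\big)+C\alpha^2\le1+C\alpha^2.$$
So the course, and hence the heading, has oscillation at least $\sqrt{d_n}/C$. ∎

**Theorem 1.** *Let every aircraft use the reference flight of Lemma 2, with a common small $d\le1$. Let $\psi$ be a smooth increasing function with $\psi(t_n)=n$ and $\psi'(w)\to1$ as $w\to\infty$. Then the law (5) solves Problem 1, with $\hat w_i=\psi(w_i)$, from every initial state. If all paths are bounded, the same holds with $\Gamma_i=f_i$ and $\hat w_i=w_i$.*

*Proof.* With $\Omega^*=1$, equation (7) becomes $\dot{\mathcal V}=-\sum_i(\varepsilon_i\bar e_i^2+\mu_i^2)$. Thus $\bar e_i,\mu_i\in L^2$, and $w_i(t)=t+O(1+\sqrt t)$.

Consider the windows $[jH,(j+1)H]$ with $H=4$, and let $D_j$ be the sum over all aircraft of their values of $D$. Then $\sum_jD_j<\infty$, so $\liminf_j(1+j)D_j=0$. Every interval of length $4$ contains some $[t_n,t_{n+1}]$. By Lemma 2, we may therefore apply Lemma 1 with $\alpha^5\ge1/(C(1+j))$, where $C$ now depends on the solution. For bounded paths and $\Gamma_i=f_i$, the same bound holds with a suitable $H$. With (8), we obtain
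$$\int_{jH}^{(j+1)H}\sum_i(m_i^2+c_i^2)\,dt\le C(1+j)D_j.$$

Hence all $m_i$ and $c_i$ tend to zero along a common sequence of times. As the graph is connected, $\mathcal V$ tends to zero along that sequence. It is nonincreasing, so $\mathcal V\to0$.

Thus $\Phi_i\to0$ and $w_i-w_j\to\Delta_{ij}$, which settles the case $\Gamma_i=f_i$. In the general case, Lemma 2 gives $\Gamma_i(w_i)-f_i(\psi(w_i))\to0$, and $\psi'\to1$ gives $\psi(w_i)-\psi(w_j)\to\Delta_{ij}$. ∎

**Remark 1.** The weave of Lemma 2 fades slowly and serves only to cover paths such as straight lines. Closed paths and non-closed Lissajous curves that satisfy Assumption 2 do not need it.

## IV. Aircraft with different lap times

From now on, each path is closed, with length $L_i$ and lap time $T_i$. If the $T_i$ differ, aircraft that stay exactly on their paths drift apart by whole laps.

We say that an aircraft *stays in the $\delta$-corridor* if, from some time on,
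$$p=\gamma(s)+y\,\nu(s)$$
with continuous $s(t)$ and $y(t)$ such that $|y|\le\delta$ and $s\to\infty$. This makes sense on self-intersecting paths. The team is *locked* if all differences $s_i/L_i-s_j/L_j$ remain bounded.

A *profile* is a smooth function $y(s)$, periodic over a whole number of laps, whose offset curve can be flown with turn rate strictly below $U$. Its mean lap time is denoted by $T[y]$.

For a flight in the $\delta$-corridor, let $\tau(n)$ be the first time at which $s=nL$. Define
$$T^-(\delta)=\inf\,\liminf_{n\to\infty}\frac{\tau(n)}n,\qquad T^+(\delta)=\sup\,\limsup_{n\to\infty}\frac{\tau(n)}n.$$
The infimum and supremum range over all such flights, with arbitrary measurable inputs $|u|\le U$.

**Lemma 3.** *There is $\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.*

1. *Every flight in the $\delta$-corridor has $\dot s\ge1/C$. It is a graph $y(s)$ with $|y'|\le C\sqrt\delta$ that satisfies (3) almost everywhere.*
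2. *If $y$ is a profile with $|y|<\delta$, so is $\lambda y$ for every $\lambda\in[0,1]$.*
3. *There are profiles with $|y|<\delta$ and $T[y]$ arbitrarily close to $T^-(\delta)$, and likewise to $T^+(\delta)$.*

*Proof.* Take $\delta_0\max|\kappa|\le1/2$, so that $(s,y)$ are local coordinates. Since $|\ddot p|\le vU$, we have $|\ddot y|\le C$. Taylor's formula over a time $\sqrt\delta$, together with $|y|\le\delta$, gives $|\dot y|\le C\sqrt\delta$. The ground speed is at least $v-|W|$, so $|\dot s|\ge1/C$ when $\delta_0$ is small. The sign of $\dot s$ is constant, and it is positive because $s\to\infty$. This proves item 1.

For $\lambda\in[0,1]$ and small $\delta_0$, Assumption 2 gives
$$M_\pm(s,\lambda y,\lambda y')-\lambda M_\pm(s,y,y')\ge(1-\lambda)\big(M_\pm(s,y,y')-C\sqrt\delta\big)\ge\frac{1-\lambda}{C}. \tag{10}$$
This proves item 2.

For item 3, take a nearly extremal flight $y$, and a stretch of $P$ laps on which its mean lap time is nearly extremal. Here $P$ can be arbitrarily large. Fix $\lambda<1$. Choose a smooth cutoff $\vartheta$ with values in $[0,\lambda]$, supported inside the stretch and equal to $\lambda$ outside two end intervals of length $B\ge1$, with $|\vartheta'|+|\vartheta''|\le C/B$. Then
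$$(\vartheta y)'=\vartheta y'+O(1/B),\qquad(\vartheta y)''=\vartheta y''+O(1/B).$$
By (10), applied pointwise, $\vartheta y$ satisfies (3) with a uniform margin once $B$ is large, independently of $P$. Extend it periodically and mollify it. The result is a profile with $|y|<\delta$. The mean lap time has changed by $O(1-\lambda)+O(B/P)$, plus an arbitrarily small mollification error. ∎

Suppose $y_z$ is a smooth family of profiles with a common period, constant for large positive $z$ and for large negative $z$. Put $\Omega(z)=1/T[y_z]$. Let $\Gamma(w,z)$ and $\Theta(w,z)$ be the position and heading reached after time $w/\Omega(z)$ along the offset curve, starting at $s=0$. This is a bounded reference family in which $w$ counts laps, so that $s/L-w$ is bounded along it.

**Lemma 4.** *For each such family there is $k^0>0$, depending only on that aircraft and its design, with the following property. Suppose $0<k_i\le k_i^0$, and some $\Omega^*$ satisfies $\Omega_i(-\infty)\le\Omega^*\le\Omega_i(+\infty)$ for all $i$. Then every solution of (1), (5) satisfies*
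$$\Phi_i\to0,\quad e_i\to0,\quad w_i\to\infty,\quad w_i-w_j\to\Delta_{ij},\quad\Omega_i(z_i)-\Omega_j(z_j)\to0.$$

*Proof.* Consider one aircraft. Lemma 1 applies with fixed $H$ and $\alpha$. By (8),
$$\dot z^2\le Ck^2(\mu^2+m^2),\qquad|\dot z\,\partial_zV|\le Ck(\mu^2+m^2).$$
For small $k$, the first bound lets us absorb $\dot z$ in Lemma 1. Thus $\int m^2\le C\int(\bar e^2+\mu^2)$ on every window of length $H$. For small $k$, the second bound then gives
$$\int_0^t\big(\varepsilon\bar e^2+\mu^2-\dot z\,\partial_zV\big)\ge\frac1C\int_0^t(m^2+\mu^2)-C. \tag{11}$$
The last constant accounts for the final incomplete window, on which we use $m^2\le2$. None of these estimates involves the other aircraft.

Define
$$Q_i(z)=\frac1{k_i}\int_0^z\big(\Omega_i(\zeta)-\Omega^*\big)\,d\zeta.$$
This function is bounded below, by the hypothesis on $\Omega^*$, and $\dot Q_i=c_i(\Omega_i-\Omega^*)$. Adding $\sum_iQ_i$ to $\mathcal V$ cancels the last term of (7). By (11), $\mathcal V$ is bounded and $m_i,\mu_i\in L^2$. By (8), $c_i\in L^2$ as well.

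Since $\mathcal V$ is bounded, so are $c_i$, $\dot w_i$, $\dot z_i$, $\dot\Phi_i$, $\dot e_i$ and $\dot c_i$. Barbalat's lemma gives $m_i\to0$ and $c_i\to0$, hence $\mu_i\to0$. The first four limits follow.

Finally, the derivative of $\Omega_i(z_i)-\Omega_j(z_j)$ tends to zero. So does its integral over $[t,t+1]$, because $w_i-w_j$ converges and $\mu_i,\mu_j\to0$. This gives the last limit. ∎

**Theorem 2.** *Give aircraft $i$ a corridor of half-width $\delta_i\in(0,\delta_{0,i}]$, and write $T_i^\pm=T_i^\pm(\delta_i)$.*

1. *If any admissible inputs lock the team in these corridors, then $\bigcap_i[T_i^-,T_i^+]\ne\emptyset$.*
2. *For any compact interval $I_i\subset(T_i^-,T_i^+)$, aircraft $i$ has a law of the form (5) whose reference family and gains depend only on $I_i$ and its own data. If $\bigcap_iI_i\neq\emptyset$, these laws lock the team in its corridors from every initial state, and $w_i-w_j\to\Delta_{ij}$.*

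*Proof.* 1) In a locked team, $\dot s_i\ge1/C$ implies $\tau_i(n)-\tau_1(n)=O(1)$. Any limit point of $\tau_1(n)/n$ therefore lies in every $[T_i^-,T_i^+]$.

2) By Lemma 3, each aircraft has profiles $y_\pm$ with $|y_\pm|<\delta$, $T[y_-]\le\min I$ and $T[y_+]\ge\max I$. Let $\vartheta$ be a smooth increasing step, equal to $0$ for $z\le0$ and to $1$ for $z\ge1$. By Lemma 3,
$$y_z=\vartheta(z)\,y_-+\vartheta(-z)\,y_+$$
is a family of profiles. Lemma 4 applies with $1/\Omega^*\in\bigcap_iI_i$.

The references stay strictly inside the corridors and $\Phi_i\to0$. Hence each aircraft eventually stays in its corridor, with $s_i/L_i-w_i$ bounded. As $w_i-w_j$ converges, the team is locked. ∎

**Remark 2.** Theorem 2 leaves undecided only the case in which the closed intervals intersect but their interiors do not. Outside that case, a centralized planner with full information cannot lock any team that a law of the form (5) cannot.

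## V. The narrowest corridor

### A. The one-third rule

We first maximize the integral in (4) with frozen coefficients. Let $|\kappa|<K$ be constants. The *weave* of half-range $r$ and center $y_c$ is the periodic $C^1$ function that oscillates between $y_c-r$ and $y_c+r$, with $y''=K-\kappa$ on its lower arcs and $y''=-(K+\kappa)$ on its upper arcs.

Its period is $O(\sqrt r)$, and its largest slope $p_*$ satisfies $p_*^2=2r(K^2-\kappa^2)/K$. The slope is piecewise linear, so the mean of $y'^2/2$ is $p_*^2/6$. The lower and upper arcs have heights $r(K\pm\kappa)/K$ and occupy the fractions $(K\pm\kappa)/(2K)$ of a period. The mean of a parabolic arc lies one third of its height from the vertex. It follows that the mean of $y-y_c$ is $-r\kappa/(3K)$. Consequently,
$$\operatorname{mean}\big(\tfrac12y'^2-\kappa y\big)=\frac{r(K^2-\kappa^2)}{3K}+\frac{r\kappa^2}{3K}-\kappa y_c=\frac{Kr}3-\kappa y_c. \tag{12}$$
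A bend leaves less turn rate for weaving, but it also shifts the weave outward, and the two effects cancel exactly.

**Lemma 5.** *Let $|\kappa|<K$ be constants. Suppose that on an interval of length $\ell$, $y'$ is Lipschitz, $|y|\le\delta$, and $|y''+\kappa|\le K$ almost everywhere. Then*
$$\int\big(\tfrac12y'^2-\kappa y\big)\,ds\le\ell\,\delta\max\{|\kappa|,K/3\}+2\delta\max|y'|.$$

*Proof.* Put $G=\delta\max\{|\kappa|,K/3\}$, so that $\kappa y+G\ge0$. We bound the integral of $\frac12y'^2-(\kappa y+G)$. This integrand is nonpositive where $y'=0$. The remaining set is a union of intervals on which $y$ is strictly monotone. At most two of them reach the ends of the domain, and each of those contributes at most $\int\frac12y'^2\le\delta\max|y'|$.

On any other such interval, $y'$ vanishes at both ends. Let $[y_c-r,y_c+r]$ be the range of $y$ there. Since $d(\frac12y'^2)/dy=y''$,
$$y'^2\le\min\big\{2(K-\kappa)(y-y_c+r),\ 2(K+\kappa)(y_c+r-y)\big\},$$
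with equality for the weave. The contribution of the interval is
$$\int_{y_c-r}^{y_c+r}\Big(\frac{|y'|}2-\frac{\kappa y+G}{|y'|}\Big)dy.$$
This integrand increases with $|y'|$, so the contribution is at most that of half a period of the weave. By (12), the latter is nonpositive, because
$$Kr/3-\kappa y_c\le Kr/3+|\kappa|(\delta-r)\le G.\qquad∎$$

With $K$ and $\rho$ from (2), define
$$a=\oint\rho\,\max\{|\kappa|,K/3\}\,ds,\qquad b=\oint\rho\,|\kappa|\,ds. \tag{13}$$
Both are positive on a closed path.

**Theorem 3.** *As $\delta\to0$,*
$$T^+(\delta)=T+a\delta+o(\delta),\qquad T^-(\delta)=T-b\delta+o(\delta).$$
*Profiles with a period of one lap attain both expansions. The errors are uniform over any compact set of airspeeds $v>|W|$ for which Assumption 2 holds.*

*Proof.* Lemma 3 allows us to use (4) for every flight in the corridor. Its boundary term does not affect mean lap times.

*Gaining time.* Since $\frac12y'^2-\kappa y\ge-|\kappa|\delta$, we have $T^-\ge T-b\delta-O(\delta^{3/2})$. Conversely, choose a smooth $L$-periodic $\varphi$ with $|\varphi|<1$ and $\oint\rho\kappa\varphi\,ds$ close to $b$. For small $\delta$, the function $\delta\varphi$ is a profile with lap time $T-\delta\oint\rho\kappa\varphi\,ds+o(\delta)$. We call it the *fast profile*.

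*Upper bound on lost time.* Divide each lap into arcs of length comparable to $\delta^{1/4}$. On each arc, freeze the coefficients at values $\kappa_0,K_0,\rho_0$. By (3), $|y''+\kappa_0|\le K_0+C\delta^{1/4}$, so Lemma 5 applies. Freezing costs $O(\delta^{5/4})$ per lap. The end terms cost $O(\delta^{3/2})$ on each of $O(\delta^{-1/4})$ arcs. Thus $T^+\le T+a\delta+O(\delta^{5/4})$.

*Lower bound on lost time.* Fix $\lambda<1$. Divide the lap into arcs of a length $\ell$ that is small compared with $1-\lambda$ and independent of $\delta$. On each arc, freeze the coefficients and define $y_0$ as follows.

- If $|\kappa_0|\ge K_0/3$, let $y_0=-\delta\operatorname{sign}\kappa_0$.
- Otherwise, let $y_0$ be the weave with $r=\delta$ and $y_c=0$, mollified so slightly that the mean in (12) changes by $o(\delta)$.

In both cases,
$$|y_0|\le\delta,\qquad|y_0'|\le C\sqrt\delta,\qquad|y_0''+\kappa_0|\le K_0. \tag{14}$$
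Choose a cutoff $0\le\vartheta\le1$, independent of $\delta$, that is supported inside the arc and equals one on a fraction $\lambda$ of it. Set $y=\lambda\vartheta y_0$. Then $y''=\lambda\vartheta y_0''+O(\sqrt\delta)$, while $M_\pm=K_0\mp\kappa_0+O(\ell+\sqrt\delta)$. So (3) holds strictly for small $\delta$, and $y$ is a profile. We call it the *slow profile*.

By (4) and (12), each arc contributes the delay
$$\ell\,\delta\,\big(\rho_0\max\{|\kappa_0|,K_0/3\}+O(1-\lambda)+o(1)\big). \tag{15}$$
Sum over the arcs, let $\delta\to0$, and then let $\lambda\to1$.

All constants depend only on bounds for the coefficients and on the margin in Assumption 2, which gives the uniformity. ∎

**Remark 3.** The inequality $|\kappa|\ge K/3$ says that following the path takes at least one third of the maximal turn rate. The threshold between the outside lane and weaving therefore has the same form in every wind. In still air, it is reached at a radius of curvature of $3R$. On a straight leg, Lemma 5 and (12) show that losing one percent of pace takes a half-width of about $0.03R$.

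### B. A law that finds the narrowest corridor

Intervals on a line have a common point if and only if they meet pairwise. The smallest $\delta$ for which the intervals $[T_i-b_i\delta,\,T_i+a_i\delta]$ intersect is therefore
$$\delta^*=\max_{i,j}\frac{T_j-T_i}{a_i+b_j}. \tag{16}$$
The team can approach this value without computing it.

**Theorem 4.** *Fix the closed paths, the turn-rate bounds, the wind, and compact ranges of airspeeds $v_i>|W|$ on which Assumption 2 holds. For every $\eta\in(0,1)$ there is $\delta_1>0$ such that the following hold whenever $\delta^*\le\delta_1$.*

1. *No admissible inputs lock the team in corridors of common half-width less than $(1-\eta)\delta^*$.*
2. *For every $\delta_{\min}>0$, each aircraft has a reference family that depends only on its own data and on $N,\eta,\delta_1,\delta_{\min}$, with the following property. Use (5) with a sufficiently small common gain $k$ and with $z_i(0)=0$. Then, from all initial positions, headings and virtual coordinates, the team locks in corridors of half-width*
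$$(1+\eta)\delta^*+\delta_{\min}.$$
*Moreover, $w_i-w_j\to\Delta_{ij}$ and $\limsup_{t\to\infty}|p_i-f_i(T_iw_i)|\le C(\delta^*+\delta_{\min})$, where $C$ depends only on the fixed data.*

*Proof.* 1) Suppose the team locks with half-width $\delta\le\delta_1$. Theorem 2 gives $T_j^-\le T_i^+$ for all $i,j$. For small $\delta_1$, Theorem 3 then gives $T_j-T_i\le(a_i+b_j)\delta/(1-\eta)$. Hence $\delta\ge(1-\eta)\delta^*$.

2) Choose $\eta'\in(0,1/2]$ with $(1+\eta')^2/(1-\eta')\le1+\eta$. Put $A_n=2\delta_1(1+\eta')^{n-M}$, with $M\ge1$ so large that $A_1<\delta_{\min}$.

*Construction of the families.* Use the profiles from the proof of Theorem 3, with the same $\varphi$, arcs and cutoffs at all amplitudes. We join the fast profiles of amplitudes $A_n$ and $A_{n+1}$ by scaling. We join the slow ones by changing $y_0$ on one arc at a time, through convex combinations. These combinations satisfy (14) with $\delta=A_{n+1}$, so they give profiles. The arc being changed contributes $O(\ell A_n)$ to the delay, and (15) holds on the others.

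Take $\varphi$ nearly optimal and $\lambda$ close to one, then $\ell$ small, and finally $\delta_1$ small. Along the two connections we then have $|y|<A_{n+1}$ and, respectively,
$$T[y]\le T-(1-\eta')bA_n,\qquad T[y]\ge T+(1-\eta')aA_n. \tag{17}$$
The same choices give (17) with $n=M$ for the two profiles of amplitude $A_M$.

For $0\le n<M$, let $y_z$ run through the fast connection as $z$ goes from $N^n$ to $N^{n+1}$. Let it run through the slow connection as $z$ goes from $-N^n$ to $-N^{n+1}$. Keep it constant for $z\ge N^M$ and for $z\le-N^M$. For $|z|\le1$, scale the profiles of amplitude $A_0$ down to zero, using Lemma 3. Making all joins stationary gives a smooth family.

*Convergence.* Since $(1-\eta')A_M\ge\delta^*$, (16) and (17) show that the intervals between the extreme lap times of the families have a common point. So Lemma 4 applies.

*Size of the deviation.* Because $\sum_ic_i=0$ and the gain is common, $\sum_iz_i=0$ at all times. If $\max_i|z_i|<N$, every reference offset is less than $A_1<\delta_{\min}$.

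Otherwise, let $n\le M$ be the largest integer with $N^n\le\max_i|z_i|$. Then $n\ge1$, and all reference offsets are less than $A_{n+1}$. Since the $z_i$ sum to zero, there are $i,j$ with $z_i\le-N^{n-1}$ and $z_j\ge N^{n-1}$. By (17),
$$(1-\eta')(a_i+b_j)A_{n-1}\le T_j-T_i+\frac1{\Omega_i(z_i)}-\frac1{\Omega_j(z_j)}.$$
The last difference tends to zero by Lemma 4. Thus $A_{n+1}\le(1+\eta)\delta^*+o(1)$ as $t\to\infty$. With $\Phi_i\to0$, this proves the corridor bound, and locking follows as in Theorem 2.

Finally, these profiles have a period of one lap. If such a profile has $|y|\le A$, then (4) gives $|\Gamma(w,z)-f(Tw)|\le CA$ for all $w$. This proves the last estimate. ∎

**Remark 4.** Consider circular paths of radius $r_0>R$ in still air. Then $va=2\pi\max\{1,r_0/(3R)\}$ and $vb=2\pi$. A scheme that flies concentric circles, as the radius-adjusting and dilating schemes [5], [13] do on such paths, has $2\pi$ in both places. It is therefore capable of first-order optimality when $r_0\le3R$. For larger circles and a common $R$, it needs a corridor wider by the factor $(1+r_0/(3R))/2$, which is unbounded as the circle grows.

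## VI. Conclusions and future work

Coordinated path following does not require speed control. A smooth law with bounded turn rate and one communicated scalar achieves it globally on all paths satisfying Assumption 2, also in a known constant wind. On closed paths with narrow corridors, laws of the same form handle every feasible combination of lap times apart from a borderline case. For small mismatch, the unavoidable deviation is given to first order by (13) and (16).

We have not proved convergence rates, and the gains required in Theorems 2 and 4 may be very small. The optimal weave reverses its turn rate quickly, so a bound on the roll rate would change the law of Theorem 3. Collisions, varying wind and flight tests remain for future work.

## References

[1] W. Yao, H. Garcia de Marina, Z. Sun, M. Cao, "Distributed coordinated path following using guiding vector fields," *IEEE ICRA*, 2021. arXiv:2103.12372.

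[2] W. Yao, H. Garcia de Marina, Z. Sun, M. Cao, "Guiding vector fields for the distributed motion coordination of mobile robots," *IEEE Trans. Robot.* 39(2), 2023.

[3] H. Chen et al., "Coordinated path following control of fixed-wing unmanned aerial vehicles," arXiv:1906.05453.

[4] R. Sepulchre, D. A. Paley, N. E. Leonard, "Stabilization of planar collective motion: all-to-all communication," *IEEE Trans. Autom. Control* 52(5), 2007.

[5] H. Garcia de Marina, Z. Sun, M. Bronz, G. Hattenberger, "Circular formation control of fixed-wing UAVs with constant speeds," *IEEE/RSJ IROS*, 2017.

[6] Z. Sun, H. Garcia de Marina, G. S. Seyboth, B. D. O. Anderson, C. Yu, "Circular formation control of multiple unicycle-type agents with nonidentical constant speeds," *IEEE Trans. Control Syst. Technol.* 27(1), 2019.

[7] D. A. Paley, N. E. Leonard, R. Sepulchre, "Stabilization of symmetric formations to motion around convex loops," *Syst. Control Lett.* 57(3), 2008.

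[8] F. Zhang, N. E. Leonard, "Coordinated patterns of unit speed particles on a closed curve," *Syst. Control Lett.* 56(6), 2007.

[9] E. Lalish, K. A. Morgansen, T. Tsukamaki, "Oscillatory control for constant-speed unicycle-type vehicles," *IEEE CDC*, 2007.

[10] Y. Xu, J. Bautista, J. Hinojosa, H. Garcia de Marina, "Distributed oscillatory guidance for formation flight of fixed-wing drones," *IEEE/RSJ IROS*, 2025.

[11] X. C. Ding, A. R. Rahmani, M. Egerstedt, "Multi-UAV convoy protection: an optimal approach to path planning and coordination," *IEEE Trans. Robot.* 26(2), 2010.

[12] Z. Xiao, Y. Lu, W. Yao, M. Liu, Y. Wang, "Simultaneous arrival control for distributed multi-robot systems with curvature and constant-speed constraints," arXiv:2607.14781.

[13] "Distributed guidance for the coordination of fixed-wing drones on elliptic paths," arXiv:2612.40599.

[14] Z.-P. Jiang, E. Lefeber, H. Nijmeijer, "Saturated stabilization and tracking of a nonholonomic mobile robot," *Syst. Control Lett.* 42(5), 2001.

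[15] E. Panteley, E. Lefeber, A. Loría, H. Nijmeijer, "Exponential tracking control of a mobile car using a cascaded approach," *IFAC Workshop on Motion Control*, 1998.

[16] M. Andreasson, D. V. Dimarogonas, H. Sandberg, K. H. Johansson, "Distributed control of networked dynamical systems: static feedback, integral action and consensus," *IEEE Trans. Autom. Control* 59(7), 2014.

[17] B. Bojanov, N. Naidenov, "An extension of the Landau–Kolmogorov inequality. Solution of a problem of Erdős," *J. Anal. Math.* 78, 1999.

[18] D. Bao, C. Robles, Z. Shen, "Zermelo navigation on Riemannian manifolds," *J. Differential Geom.* 66(3), 2004.
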